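# EdgeSlack: Online Cloudlet Activation with Both Delay and Throughput Degradation

Claude

*Autonomous unpublished manuscript*

**Abstract**—An edge operator saves energy by switching off entire cloudlets, without knowing the future workload. Recent demand response mechanisms let it degrade service through longer delay or lower throughput. We ask whether such degradation can make up for not knowing the future. We minimize start-up plus maintenance cost under hard capacities, metric delays, and splittable workloads. The online operator may stretch each delay tolerance by a factor $\sigma$ and withhold a fraction $\varepsilon$ of each workload's throughput, while the offline optimum may do neither. Neither degradation suffices alone: if $\sigma<3$ or $\varepsilon=0$, the worst-case competitive ratio grows without bound with the number of cloudlets, even with randomization. Together they remove the dependence on network size. For $\sigma=13$ and any $\varepsilon>0$, we give a deterministic $O(KD/\varepsilon)$-competitive algorithm for arbitrary capacities and costs. Here $K$ counts the power-of-two scales of the start-up-to-maintenance cost ratios, and $D$ counts the distinct tolerances. For $K=1$, $D=2$, and every fixed $\sigma\ge13$, the optimal deterministic ratio is $\Theta(1/\varepsilon)$. For equal capacities, a randomized algorithm achieves $O(KD/\varepsilon)$ at the threshold $\sigma=3$.

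**Index Terms**—Cloudlet control, quality degradation, hard capacities, switching cost, online algorithm

## 1 Introduction

An active cloudlet consumes energy even when it is nearly idle. Its operator therefore wants to move workload to neighboring cloudlets and shut it down. Restarting is costly, however, and the operator does not know where the next workload will appear.

Chen, Jiao, Liu, and Wang [1] propose EdgeDR, in which tenants accept degradation in two dimensions, propagation delay and throughput. Their simulations compare this design with a delay-only and a compression-only variant. In their work, degradation is a source of energy and capacity savings. We ask about a different benefit: *can degradation replace knowledge of the future, and are both dimensions needed for this?*

Existing results do not answer this question. First, the guarantee in [1] depends on the ratio between the largest and smallest welfare in a time slot, and does not isolate the effect of either degradation. Second, online covering and machine activation algorithms have ratios that grow with the number of machines [2], [3], [4], [5]. Third, the size-independent guarantees known to us concern a single site [6], [7] or an offline problem [8], [9].

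Our answer rests on two observations. The first is that throughput degradation locates the optimum's resources. Suppose that some workloads cannot be served even after an $\varepsilon$ reduction. Then the optimum serves more than an $\varepsilon$ fraction of their demand on cloudlets that the operator has neither activated nor replaced. If the operator spends in proportion to demand, that fraction of its spending lands next to such cloudlets.

The second is that delay degradation makes this spending useful. The operator need not identify the optimum's cloudlet. It is enough to buy nearby capacity at no higher a unit price, because that capacity can serve all future workload of the unidentified cloudlet with a bounded stretch in delay.

We make the following contributions for the activation problem of Sec. 2, which has metric delays, splittable workloads, known tolerances, and linear costs.

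We design a deterministic online algorithm, EdgeSlack, with delay stretch 13, throughput loss $\varepsilon$, and competitive ratio $12K(3D+1)/\varepsilon$ (Theorem 1). Apart from the numbers $K$ of cost-ratio scales and $D$ of tolerances, the ratio does not depend on the network, capacities, costs, or horizon. To our knowledge, it is the first size-independent ratio for online activation with heterogeneous hard capacities in a general metric.

We reduce the stretch to 3 by randomization, with a ratio that also depends on the number of capacity scales (Theorem 2).

We prove that both degradations are necessary (Theorem 3). For equal capacities, $K=1$, and $D\le2$, a size-independent randomized ratio exists exactly when $\sigma\ge3$ and $\varepsilon>0$. For $K=1$, $D=2$, and fixed stretch, the factor $1/\varepsilon$ is optimal for deterministic algorithms.

## 2 Model and Problem Formulation

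**System Settings.** There are $N$ cloudlets and a set of access points (APs). The propagation delay $d(\cdot,\cdot)$ is symmetric and satisfies the triangle inequality, and co-located points have delay zero. Cloudlet $k$ has capacity $R_k>0$, start-up cost $\alpha_k\ge0$, and maintenance cost $\varsigma_k>0$ per active slot. The maintenance cost may include idle energy at a fixed price.

At each slot $t=1,\dots,T$, a finite set $\mathcal J(t)$ of workloads is revealed. Workload $j$ originates at an AP, has demand $\lambda_j>0$ and delay tolerance $r_j\ge0$, and lasts for that slot. We write $d(j,k)$ for the delay from its AP to cloudlet $k$, and $\lambda(X)=\sum_{j\in X}\lambda_j$. The operator then chooses the activation status $x_k(t)\in\{0,1\}$, where $x_k(0)=0$.

**Problem Formulation.** Let $\sigma\ge1$ and $0\le\varepsilon<1$, and let $y_{jk}\ge0$ be the amount of workload $j$ served at $k$. The problem is

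$$\min\quad\sum_{t,k}\Big(\varsigma_kx_k(t)+\alpha_k[x_k(t)-x_k(t-1)]^+\Big)\tag{1}$$

$$\text{s.t.}\quad\sum_{j\in\mathcal J(t)}y_{jk}\le R_kx_k(t)\quad\forall k,t,\tag{1a}$$

$$\sum_ky_{jk}\ge(1-\varepsilon)\lambda_j\quad\forall j,\tag{1b}$$

$$y_{jk}=0\quad\text{whenever }d(j,k)>\sigma r_j.\tag{1c}$$

A schedule satisfying (1a)–(1c) is *$(\sigma,\varepsilon)$-feasible*. Both quality bounds apply to every workload in every slot.

We assume that a $(1,0)$-feasible schedule exists, and denote the least cost of one by $OPT$. An online algorithm is *$c$-competitive at $(\sigma,\varepsilon)$* if it is always $(\sigma,\varepsilon)$-feasible and costs at most $c\cdot OPT$. For randomized algorithms, we take the expected cost on an input fixed in advance.

Problem (1) keeps the activation, capacity, and quality constraints of [1]. It omits bidding, tenant valuations, degradation penalties, load-dependent energy, and the power cap. Sec. 4.2 treats small unsplittable workloads.

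TABLE 1. Additional Notation

| Notation | Description |
|---|---|
| $L_k$ | largest power of two not exceeding $\max\{1,\alpha_k/\varsigma_k\}$ |
| $w_k$ | lease price $\alpha_k+\varsigma_kL_k$ |
| $B_k$ | $w_k$ rounded up to the nearest $2^z$, $z\in\mathbb Z$ |
| $K$ | number of distinct values of $L_k$ |
| $D$ | number of distinct tolerances in the input |
| $Q$ | number of distinct pairs $(L_k,\lfloor\log_2R_k\rfloor)$ |

**Algorithmic Challenges.** Hard capacities make the problem non-local. An overload may be relieved by shifting work along a long chain of full cloudlets, so the right cloudlet to activate may be far from the overload. Heterogeneity adds a second difficulty. A large cloudlet may have the lowest unit price and yet cost far more than the whole optimal schedule.

We first remove the coupling over time, using aligned windows as in Meyerson's parking permit problem [10]. For cloudlet $k$, divide time into consecutive *windows* of $L_k$ slots, starting at slot 1. A *lease* is a cloudlet together with one of its windows. Buying it keeps the cloudlet active until that window ends, and adds at most $w_k$ to (1). Our algorithms activate cloudlets only through leases. Within a slot, we identify a cloudlet with its current lease.

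Fix an optimal schedule, with an assignment $y^*$ satisfying $\sum_ky^*_{jk}=\lambda_j$. Let $\mathcal O$ be the set of leases whose cloudlet is active in this schedule at some slot of the window. Let $W$ be their total price.

**Lemma 1.** *$W\le4\,OPT$.*

*Proof.* Consider a maximal interval of $m$ slots in which $k$ is active. It costs the optimum $\alpha_k+\varsigma_km$. If $\alpha_k<\varsigma_k$, then $L_k=1$, and the interval meets $m$ windows of total price at most $2\varsigma_km$.

Otherwise $\varsigma_kL_k\le\alpha_k<2\varsigma_kL_k$, so $w_k\le\min\{2\alpha_k,3\varsigma_kL_k\}$. The interval meets at most $m/L_k+2$ windows, of total price at most $3\varsigma_km+4\alpha_k$. Summing over the intervals proves the claim. □

## 3 Algorithm for One Window

### 3.1 Credit-Based Algorithm Design

We begin with a procedure that converts spending into nearby capacity. A *market* is specified by a window $I$ and a tolerance $r$. It contains the cloudlets whose lease length $L_k$ equals the length of $I$. Workloads deposit divisible *credit* in it. Credit is internal bookkeeping, and no tenant is charged.

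The market maintains *hubs*, which buy leases and resell their capacity for credit. A hub is only a location with a budget, and the cloudlet at that location need not be active. Hubs are selected in the spirit of Mettu and Plaxton [11].

**Algorithm 1** The market $(I,r)$

1. *Funding.* Each deposit is recorded at the depositor's AP for the rest of the window. Cloudlet $k$ becomes *funded* when the total credit recorded within distance $r$ of it reaches $B_k$.
2. *Hub creation.* When $k$ becomes funded, it becomes a hub with budget $B_k$, unless a hub of budget at least $B_k$ already lies within $4r$ of it. Simultaneous fundings are processed one at a time.
3. *Routing.* A workload's hub is a hub of largest budget within $5r$ of its AP, if there is one.
4. *Restocking.* The *catalogue* of hub $g$ consists of the market's cloudlets $k$ with $d(g,k)\le6r$ and $B_k\le B_g$. A hub holds at most one lease as *stock*, and initially holds none. Before receiving credit, a hub without stock restocks: it buys the lease of an inactive catalogue cloudlet maximizing $R_k/w_k$, if one exists.
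5. *Selling.* Each unit of credit routed to a hub with stock $k$ buys $R_k/w_k$ unsold units of $k$'s capacity. Once all $R_k$ units are sold, the hub has no stock. Credit that finds no hub or no stock buys nothing.

Every deposit counts toward funding, whether or not it buys capacity. Budgets prevent the purchase of a large cloudlet before enough credit has accumulated nearby.

### 3.2 Performance Analysis

**Lemma 2.** *If a market has received total credit $Y$, the leases bought by its hubs have total price at most $3Y$.*

*Proof.* A sold-out lease has received credit equal to its price, so these leases cost at most $Y$ in total. Each hub $g$ holds at most one other lease, of price at most $B_g$. It remains to show that $\sum_gB_g\le2Y$.

When hub $g$ is created, we let it mark $B_g/2$ unmarked units of the credit recorded within $r$ of it. To see that this is possible, consider the earlier hubs that have marked any of that credit. They lie within $2r$ of $g$, so Rule 2 implies that their budgets are below $B_g$. Any two of them lie within $4r$ of each other, so Rule 2 also implies that their budgets differ.

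Finitely many distinct powers of two below $B_g$ sum to less than $B_g$. These hubs have therefore marked less than $B_g/2$ in total. Since $g$ is funded, more than $B_g/2$ remains unmarked. No credit is marked twice, and so $\sum_gB_g/2\le Y$. □

**Lemma 3.** *Suppose that workload $j$ is depositing credit, and that a cloudlet $o$ of the market is funded, inactive, and within $r$ of $j$. Then each unit of this credit buys at least $R_o/w_o$ capacity on an active cloudlet within $12r$ of $o$.*

*Proof.* By Rule 2, a hub of budget at least $B_o$ lies within $4r$ of $o$, and hence within $5r$ of $j$. Thus $j$ has a hub $g$, with $B_g\ge B_o$ and $d(g,o)\le6r$. So $o$ is in the catalogue of $g$.

Since $o$ is inactive, Rule 4 ensures that $g$ has some stock $k$. Leases last until the window ends, so $o$ was also inactive when $g$ chose $k$. Hence $R_k/w_k\ge R_o/w_o$. Finally, $d(k,o)\le d(k,g)+d(g,o)\le12r$. □

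## 4 Online Algorithm for the Long-Term Problem

### 4.1 Online Algorithm Design

For $X\subseteq\mathcal J(t)$, let $C(X)$ be the total capacity of the active cloudlets $k$ that satisfy $d(j,k)\le\sigma r_j$ for some $j\in X$. We call $X$ *deficient* if

$$C(X)<(1-\varepsilon)\lambda(X).\tag{2}$$

By the max-flow min-cut theorem, the active cloudlets admit a feasible assignment exactly when no set is deficient. One maximum-flow computation returns either such an assignment or a deficient set.

EdgeSlack lets deficient workloads deposit credit in proportion to their demands. Credit grows continuously within a slot, as dual variables do in the method of Jain and Vazirani [12]. Markets are created when first needed. They keep separate credit and hubs, but a cloudlet bought by one market is active for all.

**Algorithm 2** EdgeSlack at slot $t$, with $\sigma=13$

1. Discard the leases and markets whose windows have ended.
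2. While there is a deficient set $X$:
   - For each $j\in X$ and each of the $K$ current windows $I$, find the hub of $j$ in market $(I,r_j)$.
   - If one of these hubs has no stock and can restock, let one such hub restock.
   - Otherwise, let every $j\in X$ deposit at rate $\lambda_j$ in each of its $K$ markets. Stop when a stock is sold out or a cloudlet becomes funded in one of these markets, and apply Rule 2.
3. Distribute the workload by a maximum flow.

### 4.2 Performance Analysis

The following definitions are used only in the analysis. A *target* is a pair $(o,r)$, where $o\in\mathcal O$ and $r$ is one of the $D$ tolerances. In each slot, an amount $y^*_{jo}>0$ *belongs to* the target $(o,r_j)$.

We will *reserve* capacity for targets. Capacity reserved for $(o,r)$ must lie on leases that

- have been bought by the algorithm and are not in $\mathcal O$,
- have the same window as $o$, and
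- are within distance $(\sigma-1)r$ of $o$.

No unit of capacity is reserved twice. A target $(o,r)$ is *settled* once the algorithm has bought $o$ itself, or once at least $R_o$ capacity is reserved for the target.

**Lemma 4.** *Consider any reservations obeying these rules. If $X$ is deficient, then the amounts $y^*_{jo}$ with $j\in X$ that belong to unsettled targets sum to more than $\varepsilon\lambda(X)$.*

*Proof.* Consider the amounts with $j\in X$ that belong to settled targets. Place each of them on $o$ if the algorithm has bought $o$. Otherwise, place it on the capacity reserved for its target. That capacity suffices, because the optimum loads $o$ with at most $R_o$ in this slot.

A lease in $\mathcal O$ now carries at most its optimal load, and any other lease carries at most its reserved capacity. Thus no cloudlet is overloaded. Every cloudlet used for $j$ is active and lies within $r_j+(\sigma-1)r_j$ of $j$. Hence the settled amounts sum to at most $C(X)$. The claim follows from (2). □

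**Theorem 1.** *For every $0<\varepsilon<1$, Algorithm 2 is $\frac{12K(3D+1)}{\varepsilon}$-competitive at $(13,\varepsilon)$ for problem (1). It uses $O(ND)$ maximum-flow computations per slot.*

*Proof.* We attribute part of the credit to targets. Suppose that $j\in X$ is depositing. For each amount $y^*_{jo}$ whose target is unsettled, attribute to that target a stream of rate $y^*_{jo}$ from $j$'s deposit in the market that contains $o$ and has tolerance $r_j$. These streams can be chosen disjoint, since $\sum_oy^*_{jo}=\lambda_j$.

Credit attributed to $(o,r)$ is of three kinds.

*i) It is deposited before $o$ is funded in that market.* This credit is recorded within $r$ of $o$. It therefore totals at most $B_o<2w_o$ for the target.

After $o$ is funded, Lemma 3 applies, because the cloudlet of an unsettled target is inactive. Each unit of attributed credit then buys at least $R_o/w_o$ capacity on a lease with the same window, within $12r$ of $o$. There are two cases.

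*ii) That lease is in $\mathcal O$.* Each lease is bought at most once and is sold for at most its price. Credit of this kind totals at most $W$ over all targets together.

*iii) That lease is not in $\mathcal O$.* We reserve the purchased capacity for $(o,r)$. This obeys the rules, since no capacity is sold twice. The target is settled after at most $w_o$ credit of this kind.

Each lease in $\mathcal O$ has $D$ targets. The total attributed credit is therefore at most $(3D+1)W$.

Whenever credit flows, its total rate is $K\lambda(X)$. By Lemma 4, the attributed rate exceeds $\varepsilon\lambda(X)$. Thus the credit $Y$ deposited in all markets satisfies

$$Y\le\frac{K(3D+1)}{\varepsilon}\,W\tag{3}$$

at all times. By Lemma 2, the algorithm costs at most $3Y$. Lemma 1 now gives the stated ratio.

By (3), credit cannot flow forever, so every iteration ends. Each iteration buys a lease, sells out a lease, or funds a cloudlet in a market. In one slot, these events occur at most $N$, $N$, and $ND$ times, respectively. The loop therefore stops after at most $N(D+2)$ iterations. No set is then deficient, so the schedule is feasible. □

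If there are many distinct tolerances, we can first round each positive tolerance up to a power of two. This cannot increase $OPT$. The stretch becomes 26, and $D$ becomes at most $3+\log_2(r_{\max}/r_{\min})$, where $r_{\min}$ is the smallest positive tolerance.

Small workloads need not be split. A fractional assignment can be rounded in polynomial time to an integral one within its support, increasing each machine's load by at most the largest job size [13]. Suppose that $\lambda_j\le\delta R_k$ for all $j$ and $k$. After rounding, we divide all throughputs by $1+\delta$. Each workload is then served at one cloudlet, at a fraction $(1-\varepsilon)/(1+\delta)$ of its demand, with the same activation cost.

## 5 Randomized Algorithm with Stretch Three

Hubs are needed to compare cloudlets of very different sizes. When there are few sizes, random sampling can replace them. The *type* of cloudlet $k$ is the pair $(L_k,\lfloor\log_2R_k\rfloor)$, and there are $Q$ types. Equal capacities give $Q=K$. Capacities within a factor of two of each other, as in the simulations of [1], give $Q\le2K$.

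We sample inversely to price, a device used by Pitt [14] and Meyerson [15].

**Algorithm 3** Randomized activation at slot $t$, with $\sigma=3$

1. Discard the leases whose windows have ended.
2. While there is a deficient set $X$:
   - For each $j\in X$ and type $c$, let $k(j,c)$ be an inactive cloudlet of type $c$ within $r_j$ of $j$ with the lowest lease price, if one exists.
   - Choose one such pair $(j,c)$ with probability proportional to $\lambda_j/w_{k(j,c)}$, and buy the lease of $k(j,c)$.
3. Distribute the workload by a maximum flow.

**Theorem 2.** *For every $0<\varepsilon<1$, Algorithm 3 is $\frac{4Q(2D+1)}{\varepsilon}$-competitive at $(3,\varepsilon)$ for problem (1).*

*Proof.* After $(j,c)$ is chosen, the analysis draws a cloudlet $o$ with probability $y^*_{jo}/\lambda_j$. If $o$ has type $c$ and $(o,r_j)$ was unsettled, we attribute the purchase to that target.

In this case, $o$ was a candidate for $k(j,c)$. The purchased lease therefore has price at most $w_o$, capacity above $R_o/2$, and the same window as $o$. It also lies within $2r_j$ of $o$. If it is not in $\mathcal O$, we reserve all of it for the target. Two such reservations settle the target. Attributed leases that are in $\mathcal O$ cost at most $W$ together. The total attributed price is thus always at most $(2D+1)W$.

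Now condition on everything before an iteration, including the draws of the analysis. By Lemma 4, some amount $y^*_{jo}>0$ with $j\in X$ belongs to an unsettled target. Its cloudlet is inactive, so a pair $(j,c)$ exists.

Let $Z=\sum_{j,c}\lambda_j/w_{k(j,c)}$, summed over the existing pairs. The expected price of the iteration is at most $Q\lambda(X)/Z$. For each unsettled amount $y^*_{jo}$ with $j\in X$, let $c$ be the type of $o$. This amount contributes

$$\frac{\lambda_j}{Z\,w_{k(j,c)}}\cdot\frac{y^*_{jo}}{\lambda_j}\cdot w_{k(j,c)}=\frac{y^*_{jo}}{Z}$$

to the expected attributed price. By Lemma 4, these contributions sum to more than $\varepsilon\lambda(X)/Z$.

Hence the expected price of each iteration is at most $Q/\varepsilon$ times its expected attributed price. There are at most $NT$ iterations. Summing over them and applying Lemma 1 completes the proof. □

## 6 Worst-Case Evaluation

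We compare two-dimensional degradation with the delay-only and compression-only alternatives through lower bounds. They hold for online algorithms with unlimited computation.

### 6.1 Setup

Our networks contain *terminals*, with $(\alpha,\varsigma)=(1,\eta)$, and possibly *relays*, with $(\alpha,\varsigma)=(\eta,\eta^2)$. Thus $K=1$. We let $\eta\to0$ with the network and horizon fixed.

A *request* for a set $U$ of terminals is a one-slot input with two properties:

- (a) The relays together with any one terminal of $U$ are $(1,0)$-feasible.
- (b) Every $(\sigma,\varepsilon)$-feasible active set contains a terminal of $U$.

The next lemma is the standard adversary argument for online covering (cf. [2]).

**Lemma 5.** *If requests exist for all nonempty subsets of $s$ terminals, no deterministic algorithm has a ratio below $s$. If $2^h$ terminals are the leaves of a complete binary tree and requests exist for the leaf sets of all subtrees, no randomized algorithm has a ratio below $1+h/2$.*

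*Proof.* Both inputs below request a nested sequence of nonempty sets. By (a), the relays and one terminal serve the whole sequence, so $OPT\le1+O(\eta)$.

For the first claim, start with all $s$ terminals. After each slot, remove from $U$ a terminal that the algorithm has active, which exists by (b). In $s$ slots, the algorithm activates $s$ distinct terminals.

For the second claim, request the leaf sets $U_0\supset\dots\supset U_h$ along a uniformly random root-to-leaf path. For $i<h$, fix a terminal of $U_i$ that is active when $U_i$ is served. It lies in $U_i\setminus U_{i+1}$ with probability $1/2$. These differences and $U_h$ are disjoint, and the terminal in $U_h$ must also be activated. The expected number of distinct activated terminals is therefore at least $1+h/2$. □

### 6.2 Results

**Theorem 3.** *Let $\sigma\ge1$ and $0\le\varepsilon<1$, and let $h,s\ge1$ be integers. Put $m=\lfloor\sigma\rfloor$ and $\ell=m+1$. The following lower bounds on the competitive ratio at $(\sigma,\varepsilon)$ hold with $K=1$.*

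*i) If $\sigma<3$, the randomized ratio is at least $1+h/2$ with $2^h$ identical cloudlets and one tolerance.*

*ii) If $\varepsilon(sm+2)<1$, the deterministic ratio is at least $s$ and the randomized ratio is at least $1+\lfloor\log_2s\rfloor/2$. This holds on a tree with $s\ell+1$ cloudlets of equal capacity and tolerances in $\{0,1\}$.*

*iii) If $\varepsilon<(4\ell)^{-(h+1)}$, the randomized ratio is at least $1+h/2$. This holds on a tree with at most $(2\ell+1)2^h$ cloudlets of unequal capacities and one tolerance.*

*iv) For all $\sigma$ and $\varepsilon$, the randomized ratio is at least $1+h/2$ with $2^h$ identical cloudlets and $h+1$ tolerances.*

*Proof.* In each case, we construct the requests required by Lemma 5.

*i)* Take $2^h$ terminals of unit capacity and one AP per subtree. An AP has delay 1 to the terminals of its subtree and delay 3 to the others. Any two APs, and any two terminals, have delay 2. This is the usual metric for set cover reductions [8]. A unit workload of tolerance 1 at an AP is a request for its subtree.

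*ii)* Attach $s$ paths, each of $m+1$ unit edges, to a center. Place a terminal at the far end of each path. Place a relay and an AP at each of the other $n=sm+1$ vertices. All capacities are 1.

To request $U$, put two unit workloads at the center and one at every other relay. Workloads at the center and on the paths leading to $U$ have tolerance 1. The others have tolerance 0.

For any terminal of $U$, we can move one workload one step outward from the center and from each relay on its path. This proves (a). Terminals outside $U$ are at distance at least $m+1>\sigma$ from every workload of tolerance 1, so no workload can use them. The relays have total capacity $n$, whereas $(1-\varepsilon)(n+1)>n$ must be served. This proves (b). For the randomized bound, use any $2^{\lfloor\log_2s\rfloor}$ of the terminals.

*iii)* Let $b=2\ell$. Take a complete binary tree of height $h$ and replace each edge by a path of $\ell$ unit edges. Consider the path leading down to an original vertex of depth $i$. Each of its vertices except the top one carries a relay of capacity $b^i$. Each leaf also carries a terminal of capacity $b^{h+1}$. Every vertex has an AP, and all tolerances are 1.

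To request the subtree of an original vertex $v$ of depth $i$, put at every relay a demand equal to its capacity. Add an extra demand $b^{i+1}$ at $v$. Every relay strictly below $v$ has demand at least $b^{i+1}$. Thus each vertex on the path from $v$ to any leaf below it can pass this amount to the next vertex, and the leaf can pass it to its terminal. This proves (a).

Let $X$ consist of the workloads at or below $v$. Since $\ell>\sigma$, the only cloudlets outside this subtree that $X$ can reach are fewer than $\ell$ relays of capacity $b^i$. If no terminal of the subtree is active, then

$$\lambda(X)-C(X)\ge b^{i+1}-\ell b^i\ge1.$$

The total demand is at most $\ell2^{h+1}b^h+b^{h+1}\le(4\ell)^{h+1}$, so $\varepsilon\lambda(X)<1$. Hence $X$ is deficient, which proves (b).

*iv)* Take $2^h$ terminals of unit capacity, each with a co-located AP. Two terminals whose lowest common ancestor has depth $i$ are at distance $\ell^{-i}$. To request a subtree at depth $i$, place a unit workload of tolerance $\ell^{-i}$ at one of its terminals. All terminals of the subtree are within tolerance. All others are at distance at least $\ell^{1-i}>\sigma\ell^{-i}$. □

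**Corollary 1.** *Consider problem (1) with $K=1$ and $D\le2$.*

*i) For equal capacities, a randomized competitive ratio independent of the network exists if and only if $\sigma\ge3$ and $\varepsilon>0$.*

*ii) For arbitrary capacities and every fixed $\sigma\ge13$, the optimal deterministic ratio over all networks is $\Theta(1/\varepsilon)$ as $\varepsilon\to0$.*

*Proof.* In i), sufficiency is Theorem 2. Necessity follows from parts i) and ii) of Theorem 3, since $\varepsilon=0$ permits every $s$. In ii), Theorem 1 gives the upper bound $84/\varepsilon$. The largest admissible $s$ in Theorem 3 ii) gives the lower bound $\Omega(1/(\varepsilon\sigma))$. □

Part iii) of Theorem 3 shows that delay degradation alone fails even when all workloads share one tolerance. Part iv) shows that linear growth in $D$ cannot be avoided.

## 7 Related Work

Chen et al. [1] introduce two-dimensional degradation into edge demand response, together with the switching of entire cloudlets. Their objective is welfare, so their ratio is not directly comparable with ours. Lin et al. [6] study right-sizing at a single site. Albers and Quedenfeld [7] treat heterogeneous servers at a single site, with a ratio linear in the number of server types.

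The closest online results that allow restricted assignments have logarithmic or polylogarithmic ratios. Alon et al. [2] treat set cover, and Buchbinder et al. [5] treat covering with switching costs. Gupta and Levin [3] treat submodular cover, which can express hard capacities. For $N$ unrelated machines with start-up costs and $n$ jobs, Azar and Panigrahi [4] obtain a cost ratio of $O(\log(Nn)\log N)$ with an $O(\log N)$ overload. These models do not assume a metric. Nagarajan and Williamson [16] give an $O(K\log n)$ ratio for uncapacitated metric facility leasing with $n$ clients, where distance is part of the objective.

The closest uses of the two relaxations are offline. Bandyapadhyay et al. [8] and Bandyapadhyay [9] obtain constant approximations for unweighted metric covering by expanding balls, under uniform or monotone capacities. Their radii belong to facilities and may take arbitrarily many values. The weighted version of that problem is logarithmically hard for every constant expansion [8]. Chakrabarty et al. [17] trade distance against capacity violation in heterogeneous $k$-center. Kao et al. [18] use capacity violation for weighted covering with hard capacities, with a ratio linear in the number of sets that can cover one element. Comparing an online algorithm with a more constrained optimum goes back to Sleator and Tarjan [19].

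Our work differs from these studies in three respects. First, our ratio has no dependence on the numbers of cloudlets and workloads beyond $K$ and $D$. Second, it holds online, with arbitrary costs and hard capacities, for workloads that may change completely in every slot. Third, we prove that neither relaxation can be dropped.

## 8 Conclusion

We studied whether service degradation can compensate a cloudlet operator for not knowing the future. For start-up and maintenance costs under metric delays, neither delay nor throughput degradation gives a size-independent ratio alone. Together they give the ratio $O(KD/\varepsilon)$ at stretch 13. For equal capacities, stretch 3 is the exact threshold for randomized algorithms.

Several questions remain open. For arbitrary capacities, the threshold stretch lies between 3 and 13. For $K=1$ and $D=2$, our deterministic bounds $\Omega(1/(\varepsilon\sigma))$ and $O(1/\varepsilon)$ separate as $\sigma$ grows, and the randomized ratio at fixed $\sigma\ge13$ lies between $\Omega(\log(1/\varepsilon))$ and $O(1/\varepsilon)$. Our results also do not cover a power cap or strategically reported tolerances.
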